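\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\est}{\hat{\theta}_R}

\title{A First-Order Proof of Asymptotic Efficiency for\\ Maximum Likelihood Estimation with Dependent Quantized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Shen, Varshney and Zhu on maximum likelihood estimation (MLE) with several groups of quantizers: the estimator is asymptotically normal, and its inverse covariance is the weighted mean of the Fisher information matrices of the groups. The proof evaluates one consequence of Gibbs' inequality at two points. The true parameter gives consistency. The midpoint between the estimator and its linear approximation gives the limit law. The likelihood equation is not used, and nothing is expanded beyond first order. An example shows that the classical regularity conditions do not make a global maximizer consistent on a noncompact parameter set. The proof covers the local maximizer under those conditions alone, and the global maximizer in every case in which the theorem is true for it.
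\end{abstract}

\noindent\textbf{Key words:} Maximum likelihood estimation; quantized data; Fisher information matrix; Gibbs' inequality

\section{Introduction}\label{sec_1}

Estimation from quantized measurements is a basic task in sensor networks with limited bandwidth. A good quantizer usually depends on the parameter being estimated, so it is natural to spread the samples over several quantizers. Shen, Varshney and Zhu \cite{SVZ} studied this scheme for a \emph{vector} parameter and \emph{dependent} sensors. Their main result \cite[Theorem 1]{SVZ} is that the MLE is consistent and asymptotically efficient. They refer to \cite{CB} for consistency. For the limit law, they expand the likelihood equation, control a Hessian and a third-derivative remainder, and verify Lyapunov's condition.

The asymptotic theory behind this result has a long history. Cram\'er's treatment of the likelihood equation \cite{Cramer} was extended to several populations in \cite{BG}, and general independent observations were considered in \cite{Hoadley}. Quantized data are multinomial, and the shortest earlier proofs known to us exploit this fact. Rao \cite[Section 5e]{Rao} proved consistency under a strong identifiability condition and then linearized the likelihood equation, using continuous first derivatives. Birch \cite{Birch} needed differentiability only at the true parameter, and worked with a quadratic approximation of the log likelihood. Cox \cite{Cox} gave an elementary account based on the implicit function theorem. For general models, a quadratic approximation is used in \cite[Theorems 5.23 and 5.39]{Vaart} to compare the estimator with its linear approximation.

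In these works, consistency rests on the nonnegativity of the Kullback--Leibler divergence (Gibbs' inequality), and the limit law requires a second tool, either the likelihood equation or a quadratic approximation. Our contribution is to show that for quantized data \emph{the second tool can be dropped}. The inequality that gives consistency also gives the limit law, by multiplying two first-order expansions.

Two ingredients are borrowed. At the true parameter, our inequality is the familiar ``basic inequality'' of M-estimation (see, e.g., \cite{Geer}). Testing a variational inequality at an intermediate point is Minty's device from monotone operator theory \cite{Minty}. We are not aware of an earlier proof that combines them in this way. The novelty claimed is the proof: for one group of quantizers, the weak smoothness assumption below is already in \cite{Birch}.

Section \ref{sec_2} states the model and the inequality. Section \ref{sec_3} proves the theorem and compares the proof with earlier ones. Section \ref{sec_4} gives two examples concerning global maximization, and Section \ref{sec_5} concludes.

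\section{Problem formulation}\label{sec_2}

There are $L$ sensors, whose observations have a joint density $p(y_1,\ldots,y_L|\theta)$ with $\theta\in\Theta\subseteq\mathbb{R}^k$. The true parameter is $\theta^*$, and the dependence between sensors is arbitrary. Of $N$ independent joint observations, $N_j$ are passed through the $j$-th group of binary quantizers
\[
I^{(j)}(y)=\bigl(I^{(j)}_1(y_1),\ldots,I^{(j)}_L(y_L)\bigr)',\qquad j=1,\ldots,J,
\]
where $'$ denotes the transpose. All limits are taken with $N_j\to\infty$ and $N_j/N\to\omega_j$. The output of group $j$ has the probability mass function (pmf)
\[
f_j(u|\theta)\triangleq P_\theta\bigl(I^{(j)}(Y)=u\bigr),\qquad u\in\{0,1\}^L .
\]
Its Fisher information matrix $\FI_j$ is the second moment matrix of the score $\nabla\log f_j(U|\theta^*)$. Since $\sum_u f_j(u|\theta)=1$, the score has mean zero, so $\FI_j$ is also its covariance.

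We use the following conditions.
\begin{itemize}
\item[(C1)] $\theta^*$ is interior to $\Theta$, and the support of each $f_j(\cdot|\theta)$ does not depend on $\theta$.
\item[(C2)] Each $f_j(u|\cdot)$ is continuous on $\Theta$ and differentiable at $\theta^*$.
\item[(C3)] If $\theta\ne\theta^*$, then $f_j(\cdot|\theta)\ne f_j(\cdot|\theta^*)$ for some $j$ with $\omega_j>0$.
\item[(C4)] The matrix $\FI\triangleq\sum_{j=1}^J\omega_j\FI_j$ is nonsingular.
\end{itemize}
These follow from the hypotheses of \cite[Theorem 1]{SVZ}, which are nonsingular Fisher information and, for every group, conditions (A1)--(A6) of \cite[p.~516]{CB}. The latter require i.i.d.\ sampling, identifiability, a differentiable pmf with common support, an interior true parameter, three continuous derivatives, and a local bound on the third derivative of the log pmf. Note that (C4) holds if every $\FI_j$ is nonsingular, because $\sum_j\omega_j=1$.

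Call $x=(j,u)$ a \emph{cell} if $u$ is in the support of $f_j$. Define three vectors indexed by the finitely many cells:
\[
n_x\triangleq\#\{\text{outputs of group $j$ equal to $u$}\},\qquad
m_x(\theta)\triangleq N_jf_j(u|\theta),\qquad
\lambda_x(\theta)\triangleq\log f_j(u|\theta).
\]
The log likelihood function is then $l(\theta)=n'\lambda(\theta)$. Moreover,
\begin{equation}\label{eq_KL}
m(t)'[\lambda(t)-\lambda(\theta)]=\sum_{j=1}^JN_jD_j(t,\theta),\qquad
D_j(t,\theta)\triangleq\sum_uf_j(u|t)\log\frac{f_j(u|t)}{f_j(u|\theta)} .
\end{equation}
Gibbs' inequality, which follows from $\log z\le z-1$, says that $D_j(t,\theta)\ge0$, with equality only if the two pmfs coincide.

\begin{lemma}\label{lem_1}
If $\theta,t\in\Theta$ and $l(\theta)\ge l(t)$, then
\begin{equation}\label{eq_basic}
0\;\le\; m(t)'[\lambda(t)-\lambda(\theta)]\;\le\;[n-m(t)]'[\lambda(\theta)-\lambda(t)] .
\end{equation}
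\end{lemma}

\noindent\emph{\textbf{Proof:}} The first inequality is Gibbs'. The last term exceeds the middle one by $l(\theta)-l(t)$. \hfill$\Box$

\medskip
When $\theta$ maximizes $l$, (\ref{eq_basic}) holds for all competitors $t$ at once, so $t$ may be chosen to depend on the data. It remains to choose it well.

\section{Efficiency of maximum likelihood estimation with quantized data}\label{sec_3}

Fix a neighborhood $K\subseteq\Theta$ of $\theta^*$, and let $\est\in K$ maximize $l$ over $K$ with probability tending to one. The choice $K=\Theta$ gives the \emph{global} MLE. A closed ball gives a \emph{local} MLE, which always exists by continuity. Put $D(\theta)\triangleq\sum_j\omega_jD_j(\theta^*,\theta)$.

\begin{theorem}\label{thm_1}
Assume (C1)--(C4).
\begin{itemize}
\item[(a)] The estimator $\est$ is consistent if $K$ is compact or, more generally, if
\begin{equation}\label{eq_sep}
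\inf\{D(\theta):\theta\in K,\ |\theta-\theta^*|\ge r\}>0\quad\text{for every } r>0 .
\end{equation}
\item[(b)] Whenever $\est$ is consistent,
\begin{equation}\label{eq_main}
\sqrt N(\est-\theta^*)\longrightarrow
\mathcal N\Bigl(0,\Bigl(\sum_{j=1}^J\omega_j\FI_j\Bigr)^{-1}\Bigr)\quad\text{in distribution}.
\end{equation}
This covariance is the limiting Cram\'er--Rao bound, so $\est$ is asymptotically efficient.
\end{itemize}
\end{theorem}

\noindent\emph{\textbf{Proof:}} Write $m^*=m(\theta^*)$, $\lambda^*=\lambda(\theta^*)$ and $\hat\lambda=\lambda(\est)$. We apply Lemma \ref{lem_1} with $\theta=\est$, and discard events whose probability tends to zero.

\smallskip
\emph{(a) The true parameter.} By the law of large numbers, $\varepsilon\triangleq\max_x|n_x/m^*_x-1|=o_P(1)$. Let $\Delta\triangleq(m^*)'(\lambda^*-\hat\lambda)$. All entries of $\lambda$ are nonpositive, so (\ref{eq_basic}) with $t=\theta^*$ gives
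\[
0\le\Delta\le\varepsilon\,(m^*)'(-\hat\lambda-\lambda^*)=\varepsilon\,[\Delta-2(m^*)'\lambda^*].
\]
Since $(m^*)'\lambda^*=O(N)$, we get $\Delta/N=o_P(1)$. Hence $D(\est)=o_P(1)$ by (\ref{eq_KL}), and (\ref{eq_sep}) yields consistency. A compact $K$ satisfies (\ref{eq_sep}), because $D$ is continuous and, by (C3), positive except at $\theta^*$.

\smallskip
\emph{(b) The midpoint.} Let $S$ be the Jacobian matrix of $\lambda$ at $\theta^*$, and let $W$ be diagonal with entries $\omega_jf_j(u|\theta^*)$. Then $S'WS=\FI$. By the definition of the derivative, as $\theta\to\theta^*$ and $N\to\infty$,
\begin{equation}\label{eq_lin}
\frac{m(\theta)-m^*}{N}=WS(\theta-\theta^*)+o(|\theta-\theta^*|),\qquad
\lambda(\theta)-\lambda^*=S(\theta-\theta^*)+o(|\theta-\theta^*|).
\end{equation}
Define
\[
Z\triangleq\frac{n-m^*}{\sqrt N},\qquad b\triangleq\FI^{-1}S'Z,\qquad h\triangleq\sqrt N(\est-\theta^*).
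\]
Here $Z=O_P(1)$, since $\operatorname{Var}n_x\le N$. Also $S'Z=\sum_j\sqrt{N_j/N}\,T_j$, where $\sqrt{N_j}\,T_j$ is the sum of the $N_j$ i.i.d.\ scores of group $j$. The $T_j$ are independent, and $T_j\to\mathcal N(0,\FI_j)$ by the i.i.d.\ central limit theorem. Thus $b\to\mathcal N(0,\FI^{-1})$, and it suffices to show that $h-b=o_P(1)$.

Take
\[
t\triangleq\theta^*+\frac{h+b}{2\sqrt N}.
\]
Both $\est$ and $t$ tend to $\theta^*$ in probability, so we may assume $t\in K$. With $\rho\triangleq1+|h|$, (\ref{eq_lin}) gives
\[
\frac{n-m(t)}{\sqrt N}=Z-WS\,\frac{h+b}{2}+o_P(\rho),\qquad
\sqrt N\,[\hat\lambda-\lambda(t)]=S\,\frac{h-b}{2}+o_P(\rho).
\]
Both vectors are $O_P(\rho)$, and their inner product is nonnegative by (\ref{eq_basic}). Since $S'Z=\FI b$ and $S'WS=\FI$, this reads
\[
0\le\Bigl(b-\frac{h+b}{2}\Bigr)'\FI\,\frac{h-b}{2}+o_P(\rho^2)
=-\frac14(h-b)'\FI(h-b)+o_P(\rho^2).
\]
As $\FI$ is positive definite, $|h-b|\le o_P(1)\,\rho\le o_P(1)\,(1+|b|+|h-b|)$. Hence $h-b=o_P(1)$, which proves (\ref{eq_main}).

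By independence, the Fisher information of all $N$ samples is $\sum_jN_j\FI_j=N(\FI+o(1))$. So $N$ times the Cram\'er--Rao bound tends to $\FI^{-1}$. \hfill$\Box$

\begin{remark}\label{rmk_1}\upshape
Under the hypotheses of \cite[Theorem 1]{SVZ}, Theorem \ref{thm_1} settles that result for each usual meaning of ``the MLE''.
\begin{enumerate}
\item \emph{Local maximizer.} With no further assumption, a maximizer over any compact neighborhood of $\theta^*$ in $\Theta$ exists, is consistent and satisfies (\ref{eq_main}). With probability tending to one it is interior, and so solves the likelihood equation $\nabla l=0$.

\item \emph{Global maximizer.} Since (\ref{eq_main}) implies consistency, part (b) shows that a global maximizer satisfies (\ref{eq_main}) if and only if it is consistent. Part (a) gives consistency when $\Theta$ is compact or satisfies (\ref{eq_sep}), which is the strong identifiability condition of \cite{Rao,Birch}. The proof in \cite{SVZ} takes consistency to follow from (A1)--(A4). For the global maximizer this is false in general, as Section \ref{sec_4} shows, so some such qualification is unavoidable.

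\item \emph{Any consistent root of $\nabla l=0$.} The estimator of \cite{SVZ} is defined by maximization, but roots reduce to that case. By (A5), the Hessian $\sum_x(n_x/N)\nabla^2\lambda_x(\theta)$ of $l/N$ is continuous in $(n/N,\theta)$. At $\theta^*$ and the limit of $n/N$ it equals $-\FI$, as one sees by differentiating $\sum_uf_j(u|\theta)=1$ twice. So, with probability tending to one, $l$ is concave on a small fixed ball $K$ about $\theta^*$. A consistent root then maximizes $l$ over $K$, and part (b) applies.
\end{enumerate}
\end{remark}

\begin{remark}\label{rmk_2}\upshape
The proof above shares Gibbs' inequality, first derivatives and a central limit theorem with the earlier proofs. The table lists what each route needs in addition to pass from consistency to the limit law.
\begin{center}
\begin{tabular}{p{0.22\textwidth}p{0.68\textwidth}}
\hline
Route & Additional steps\\
\hline
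Shen et al.\ \cite{SVZ} & Likelihood equation; convergence of the Hessian; third-derivative remainder; inversion of a random matrix; Lyapunov's condition.\\
Rao \cite{Rao} & Likelihood equation; convergence of the derivatives evaluated at the estimator; inversion of a random matrix.\\
Cox \cite{Cox} & Likelihood equation and its derivative; implicit function theorem; identification of the implicit solution with the maximizer.\\
Birch \cite{Birch}, van~der~Vaart \cite{Vaart} & Preliminary $N^{-1/2}$ rate; quadratic approximation of the log likelihood with a uniform remainder; comparison with the maximizer of the quadratic.\\
Theorem \ref{thm_1} & The consistency inequality, used once more at the midpoint.\\
\hline
\end{tabular}
\end{center}
The reason the midpoint suffices is easiest to see for $k=1$. At $t=\theta^*+s/\sqrt N$, the last term of (\ref{eq_basic}) is $\FI\,(b-s)(h-s)$ to leading order. This is negative for $s$ between $b$ and $h$, so there can be no gap between them.
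\end{remark}

\section{Examples}\label{sec_4}

The two examples below concern the global MLE on a noncompact set, and are not needed for the proof. Let $\Phi$ be the standard normal distribution function.

\emph{Example 1: a consistent global MLE.} One sensor observes $Y\sim\mathcal N(\mu,\sigma^2)$, with $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$. It uses two thresholds $c_1<c_2$, with weights $\omega_1,\omega_2>0$. The probabilities $p_j=\Phi((c_j-\mu)/\sigma)$ define a diffeomorphism from $\Theta$ onto $\{0<p_1<p_2<1\}$, so (C1)--(C4) hold. If $D(\theta)\to0$, then $(p_1,p_2)$ tends to its true value, and hence $\theta\to\theta^*$. Thus (\ref{eq_sep}) holds with $K=\Theta$, and the global MLE satisfies (\ref{eq_main}). Each $\FI_j$ is singular here, in line with the dimension bound of \cite{ZBKL}, but only their weighted mean enters the proof.

\emph{Example 2: an inconsistent global MLE.} It is classical that local regularity does not ensure consistency of a global maximizer \cite{KL}. Here is an instance with quantized data. Let $J=1$, $L=2$, $\Theta=(-\pi,\pi)$ and $\theta^*=0$. The sensors observe independent variables
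\[
Y_1\sim\mathcal N(\sin\theta,1),\qquad Y_2\sim\mathcal N(\sin2\theta,1),
\]
and each sends $1$ when its observation is nonnegative. The two bits have success probabilities $\Phi(\sin\theta)$ and $\Phi(\sin2\theta)$. These determine $\theta$: either $\sin\theta=0$ and $\theta=0$, or $\cos\theta=\sin2\theta/(2\sin\theta)$. The pmf is positive, smooth and periodic in $\theta$. The Fisher information is positive everywhere, because $\cos\theta$ and $\cos2\theta$ have no common zero. So all hypotheses of \cite[Theorem 1]{SVZ} hold.

If $q_i$ is the fraction of ones sent by sensor $i$, then
\[
l(\theta)/N=g(q_1,\sin\theta)+g(q_2,\sin2\theta),\qquad
g(q,a)\triangleq q\log\Phi(a)+(1-q)\log\Phi(-a).
\]
A global maximizer exists in $\Theta$, since $l$ extends continuously to $[-\pi,\pi]$ with $l(\pm\pi)=l(0)$. The difference $g(q,a)-g(q,-a)$ has the sign of $(2q-1)a$, and $\partial_ag(q,0)$ has the sign of $2q-1$. On the event $q_1>\frac12>q_2$ it follows that
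\begin{align*}
l(\theta)&<l(\pi-\theta)&&\text{for }0<\theta<\pi/2,\\
l(\theta)&<l(\pi+\theta)&&\text{for }-\pi/2<\theta<0,\\
l(0)&<l(\pi-s)&&\text{for small }s>0.
\end{align*}
On this event, every global maximizer satisfies $|\est|\ge\pi/2$. The event has limiting probability $1/4$, so the global MLE is inconsistent. The maximizer over any compact neighborhood of $0$ in $\Theta$ still satisfies (\ref{eq_main}).

\section{Conclusion}\label{sec_5}

We have derived the consistency and asymptotic efficiency of MLE with several groups of quantizers from one inequality, evaluated at the true parameter and at a midpoint. The proof uses Gibbs' inequality, one derivative at one point, and the limit theorems for i.i.d.\ samples. Dependence between sensors and the use of different quantizers require no separate treatment. The local MLE is efficient under the original hypotheses, and the global MLE is efficient exactly when it is consistent.

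\begin{thebibliography}{99}

\bibitem{Birch}
M.~W. Birch.
\newblock A new proof of the Pearson--Fisher theorem.
\newblock {\em Annals of Mathematical Statistics}, 35(2):817--824, 1964.

\bibitem{BG}
R.~A. Bradley and J.~J. Gart.
\newblock The asymptotic properties of ML estimators when sampling from associated populations.
\newblock {\em Biometrika}, 49:205--214, 1962.

\bibitem{CB}
G.~Casella and R.~L. Berger.
\newblock {\em Statistical Inference}.
\newblock Duxbury, second edition, 2001.

\bibitem{Cox}
C.~Cox.
\newblock An elementary introduction to maximum likelihood estimation for multinomial models: Birch's theorem and the delta method.
\newblock {\em The American Statistician}, 38(4):283--287, 1984.

\bibitem{Cramer}
H.~Cram\'er.
\newblock {\em Mathematical Methods of Statistics}.
\newblock Princeton University Press, 1946.

\bibitem{Hoadley}
B.~Hoadley.
\newblock Asymptotic properties of maximum likelihood estimators for the independent not identically distributed case.
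\newblock {\em Annals of Mathematical Statistics}, 42(6):1977--1991, 1971.

\bibitem{KL}
C.~Kraft and L.~Le Cam.
\newblock A remark on the roots of the maximum likelihood equation.
\newblock {\em Annals of Mathematical Statistics}, 27(4):1174--1177, 1956.

\bibitem{Minty}
G.~J. Minty.
\newblock Monotone (nonlinear) operators in Hilbert space.
\newblock {\em Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem{Rao}
C.~R. Rao.
\newblock {\em Linear Statistical Inference and Its Applications}.
\newblock Wiley, second edition, 1973.

\bibitem{SVZ}
X.~Shen, P.~K. Varshney, and Y.~Zhu.
\newblock Robust distributed maximum likelihood estimation with dependent quantized data.
\newblock arXiv:1208.4161, 2012.

\bibitem{Geer}
S.~van de Geer.
\newblock {\em Empirical Processes in M-Estimation}.
\newblock Cambridge University Press, 2000.

\bibitem{Vaart}
A.~W. van der Vaart.
\newblock {\em Asymptotic Statistics}.
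\newblock Cambridge University Press, 1998.

\bibitem{ZBKL}
J.~Zhang, R.~S. Blum, L.~Kaplan, and X.~Lu.
\newblock A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data.
\newblock arXiv:1605.07679, 2016.

\end{thebibliography}
\end{document}
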